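# Mean Field Games on Arbitrary Sparse Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graphon mean field games supply approximate equilibria for large multi-agent systems on networks. For sparse networks, Fabian, Cui and Koeppl obtained $(\varepsilon,p)$-Markov-Nash equilibria, without a rate, when the graphs converge to a blockwise Lipschitz graphon. We show that no graph limit is needed. Every Lipschitz game on every graph of average degree $d$ has a $(d^{-1/2+o(1)},o(1))$-Markov-Nash equilibrium, whatever the number of agents and the degree distribution. This includes networks in which one agent can change every payoff by a constant. The exponent $1/2$ is optimal among all Markov policies, already for graphs converging to a constant graphon. We also determine the worst-case error of graphon equilibria themselves, up to constants, for each agent of each graph. This extends the original theorem to all integrable graphons and gives exact exponents on power law graphs. For heavy tails these exponents decay geometrically with the horizon, while that of the new equilibria does not depend on it.

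## 1 INTRODUCTION

Epidemics, financial markets and computer networks involve many decision makers, each of whom reacts to a small part of the population. Mean field games (Huang et al., 2006; Lasry and Lions, 2007) simplify such systems by letting an agent treat her environment as exogenous. The simplification is justified by showing that it produces approximate equilibria of the finite game. In discrete time, this was done by Saldi et al. (2018) for complete graphs and by Cui and Koeppl (2022) for dense graphs.

Fabian et al. (2023) reached sparse graphs through the $L^p$ graphons of Borgs et al. (2019). Their Theorem 3 says that, on a large graph close to a graphon, a graphon mean field equilibrium (GMFE) is $\varepsilon$-optimal for all but a fraction $p$ of the agents. It requires a Lipschitz policy ensemble and a blockwise Lipschitz, hence bounded, graphon. The power law graphon that motivates the model is therefore not covered.

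Lacker and Soret (2023) allow integrable kernels in continuous time, with interaction through the rewards only. Amini et al. (2026) prove an $(\varepsilon,p)$ theorem for bounded graphons with interaction through actions. On the complete graph, Yardim et al. (2024) obtain the rate $N^{-1/2}$ and show that its constant can grow exponentially with the horizon. Other sparse models rest on graphex limits (Fabian et al., 2024) or local weak limits (Neuman and Tuschmann, 2026). We know of no earlier result that gives approximate Markov-Nash equilibria for interacting dynamics on all graphs of diverging average degree.

There are two obstacles. First, an agent who sees only her current state has imperfect recall, so Nash's theorem does not apply to her policies (cf. Wichardt, 2008). Second, the usual remedy of sampling a pure profile from a mixed equilibrium needs small individual influence (Kalai, 2004; Azrieli and Shmaya, 2013), and hubs destroy this property. If $d$ hubs are joined to $N\gg d^2$ other agents, one agent can flip a hub, this hub can flip $N/d$ agents, and these can flip all hubs.

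Our contributions are:

- (i) approximate Markov-Nash equilibria with error $d^{-1/2+o(1)}$ on every graph;
- (ii) a lower bound of order $d^{-1/2}$ for all Markov policies;
- (iii) matching agentwise bounds for GMFE, which contain Theorem 3 of Fabian et al. (2023);
- (iv) exact GMFE exponents on power law graphs.

The proof of (i) combines several known ideas. Payoff perturbation as a means of purification is due to Harsanyi (1973). That noise makes most players negligible goes back to Fudenberg et al. (1998) and Al-Najjar and Smorodinsky (2000). Gaussian width was used as a criterion for mean field behavior by Eldan (2018). Our Lemma 4 adapts the forward and backward martingale argument of Aden-Ali et al. (2023). The discrepancy argument in (ii) is in the spirit of an example of Azrieli and Shmaya (2013).

## 2 SPARSE GRAPHS AND $L^p$ GRAPHONS

**Finite Graphs.** Let $G_N$ be a simple graph on $V_N=\{1,\dots,N\}$ and let $d=N\rho_N\ge1$ be a normalization. Write $A$ for the adjacency matrix divided by $d$, and set
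$$D_i=\frac{\deg i}{d},\qquad \sigma_i=\frac{\sqrt{\deg i}}{d},\qquad \sigma=\frac1N\Big(1+\sum_i\sigma_i\Big).$$
Fabian et al. (2023) take $d$ of the order of the average degree. In that case $\sigma=O(d^{-1/2})$ by Jensen's inequality.

**Graph Limits.** A graphon is a symmetric integrable function $W\colon\mathcal I^2\to[0,\infty)$, where $\mathcal I=[0,1]$. We write $Wf(\alpha)=\int W(\alpha,y)f(y)\,dy$, and $W_N$ for the step graphon of $G_N$. Our main theorem does not use the following assumption of the earlier theory.

**Assumption 1.** $d\to\infty$ and $\|\rho_N^{-1}W_N-W\|_{L_\infty\to L_1}\to0$.

## 3 MODEL

**Finite Agent Model.** The state space $\mathcal X$ and the action space $\mathcal U$ are finite, $\mathcal T=\{0,\dots,T-1\}$, and $\Pi=\mathcal P(\mathcal U)^{\mathcal T\times\mathcal X}$ is the set of Markov policies. Agents start independently from $\mu_0$. Conditionally on the past, they move independently according to
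$$U^i_t\sim\pi^i_t(\cdot\mid X^i_t),\qquad X^i_{t+1}\sim P(\cdot\mid X^i_t,U^i_t,\mathbb G^i_t),\qquad \mathbb G^i_t=\sum_jA_{ij}\delta_{X^j_t}.$$
Agent $i$ earns $R_i=\sum_{t\in\mathcal T}r(X^i_t,U^i_t,\mathbb G^i_t)$, with mean $J_i(\boldsymbol\pi)$. Her exploitability is
$$\mathcal E_i(\boldsymbol\pi)=\sup_{\hat\pi\in\Pi}J_i(\hat\pi,\boldsymbol\pi^{-i})-J_i(\boldsymbol\pi).$$

**Definition 1.** A profile $\boldsymbol\pi\in\Pi^N$ is an $(\varepsilon,p)$-Markov-Nash equilibrium (MNE) if $\mathcal E_i(\boldsymbol\pi)\le\varepsilon$ for at least $\lfloor(1-p)N\rfloor$ agents.

**Assumption 2.** $|r|\le1$, and $r,P$ are $L$-Lipschitz in the neighborhood measure, with the $\ell^1$ norm $\|\cdot\|$ on measures.

Assumption 2 is in force throughout. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $T,|\mathcal X|,|\mathcal U|,L$.

Let $\mathcal D\subset\Pi$ be the finite set of deterministic policies. Playing $\pi$ amounts to drawing a table $k\in\mathcal D$ in advance, with independent entries $k(t,x)\sim\pi_t(\cdot\mid x)$. Hence the supremum above is attained in $\mathcal D$.

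**Mean Field Model.** For a deterministic path of measures $g=(g_t)_{t\in\mathcal T}$, let $V(\pi,g)$ be the expected reward of a single agent who uses $\pi$ and faces $g$ in place of $\mathbb G^i$.

**Definition 2.** A GMFE is a measurable family $(\pi^\alpha,\mu^\alpha)_{\alpha\in\mathcal I}$ with the following property for almost every $\alpha$. With $\mathbb G^\alpha_t=\int W(\alpha,y)\mu^y_t\,dy$, the policy $\pi^\alpha$ maximizes $V(\cdot,\mathbb G^\alpha)$ and, against $\mathbb G^\alpha$, generates the state laws $\mu^\alpha_t$.

On a general graph, the path $\mathbb G^i$ need not concentrate. The appropriate mean field value of a policy $k$ is then $\mathbb E\,V(k,\mathbb G^i)$: the path has its true law, but the agent treats it as exogenous.

**Mean Field Approximation.** All proofs are in the supplementary material. Our main result is the following.

**Theorem 1.** *For every $\xi\in(0,1)$ there is $C=C(\xi,T,|\mathcal X|,|\mathcal U|,L)$ such that, for every graph and every $p\in(0,1)$, the game has an $(\varepsilon,p)$-MNE $\boldsymbol\pi$ with*
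$$\varepsilon=C\,p^{-4}\sigma^{1-\xi}.$$
*Moreover, all but $pN$ agents use a deterministic policy and satisfy*
$$\max_{k\in\mathcal D}\big|J_i(k,\boldsymbol\pi^{-i})-\mathbb E_{\boldsymbol\pi}V(k,\mathbb G^i)\big|\le\varepsilon.$$

Letting $\xi$ and $p$ tend to zero slowly, every graph sequence with average degree of order $d\to\infty$ has $(d^{-1/2+o(1)},o(1))$-MNE. The exponent cannot be improved by any choice of Markov policies, even under the hypotheses of the earlier theory.

**Theorem 2.** *There are a game with $T=3$, a constant $c>0$ and, for every large $d\in4\mathbb N$, a graph of average degree $(1+o(1))d$ with the following properties. The graphs satisfy Assumption 1 with $W\equiv1$. For every $\boldsymbol\pi\in\Pi^N$, at least $cN$ agents have $\mathcal E_i(\boldsymbol\pi)\ge c/\sqrt d$.*

Disjoint copies of one such graph show that, for bounded $d$, the error need not vanish as $N\to\infty$.

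**Remark 1.** The proof of Theorem 1 works for any nonnegative matrix $A$, with $\sigma_j$ the Euclidean norm of its $j$-th column. This includes neighborhoods normalized by the agent's own degree. Theorems 1 and 3(a) also hold, with the same proofs, when $\mu_0,P,r$ depend on the agent or label.

**Remark 2.** Unbounded Lipschitz rewards are covered as well. Agent $i$ evaluates $r$ only at measures of mass $D_i$, or of mass $W1(\alpha_i)$ in the graphon model with label $\alpha_i$. Rescaling her reward multiplies her bound by $C(1+D_i)$ in Theorem 1 and by $C(1+D_i+W1(\alpha_i))$ in Theorem 3(a). Under the normalization of Fabian et al. (2023), these factors have bounded mean. By Markov's inequality, they are $O(1/p)$ for all but $pN$ agents.

## 4 ACCURACY OF GRAPHON EQUILIBRIA

**Agentwise Bounds.** Choose labels $\alpha_1,\dots,\alpha_N$ at which Definition 2 holds and $W1$ is finite. Let $\Gamma_N(\boldsymbol\pi)=(\pi^{\alpha_i})_i$. For $s\in[0,\infty)^N$, define coordinatewise
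$$e_0[s]=1\wedge s,\qquad e_{t+1}[s]=1\wedge(s+Ae_t[s]).$$
For measurable $f\colon\mathcal I\to[-1,1]$, put
$$s^f_i=\sigma_i+\Big|\sum_jA_{ij}f(\alpha_j)-Wf(\alpha_i)\Big|.$$
The vector $s^f$ is the error created in one step, and the recursion spreads it through the network.

**Theorem 3.** *(a) For every graphon, GMFE, graph, choice of labels and agent,*
$$\mathcal E_i(\Gamma_N(\boldsymbol\pi))\le C\sum_{t\in\mathcal T,\,x\in\mathcal X}e_{T-1}[s^{\mu_t(x)}](i).$$
*(b) For every $W$ and $f$, there is a label-dependent game with four states, two actions and $L=4$ that has a GMFE with*
$$\mathcal E_i(\Gamma_N(\boldsymbol\pi))\ge c\,e_{T-1}[s^f](i)$$
*for every graph, choice of labels and agent. If $Wf=0$, only the initial law depends on the label. If $f=0$, nothing does.*

**Corollary 1.** *Let Assumption 1 hold for an integrable $W$, and draw $\alpha_i$ uniformly from $(\frac{i-1}N,\frac iN]$. For every GMFE and all $\varepsilon,p>0$, the profile $\Gamma_N(\boldsymbol\pi)$ is an $(\varepsilon,p)$-MNE with probability tending to one. If $W$ is blockwise Lipschitz, $\boldsymbol\pi$ is Lipschitz and Definition 2 holds at every label, one may take $\alpha_i=i/N$.*

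The last sentence recovers Theorem 3 of Fabian et al. (2023). The use of random labels follows Lacker and Soret (2023).

**Power Law Graphs.** Fix $a,\beta\in(0,1)$ and $T\ge2$. Let $w(x)=(1-a)x^{-a}$, $W(x,y)=w(x)w(y)$ and $\rho_N=N^{-\beta}$. Draw independent uniform labels, put $w_i=w(\alpha_i)$, and join each pair $i,j$ independently with probability $1\wedge\rho_Nw_iw_j$. Define
$$\theta=\frac{1-a}a,\qquad \kappa=(1\wedge\theta)^{T-2}\min\Big\{\frac{1-\beta}2,\ (1-\beta)\theta,\ \frac{\beta\theta^2}{1+\theta}\Big\}.$$
Here constants may depend on $a,\beta$, and $\lesssim$ hides a factor $C(\log N)^C$.

**Theorem 4.** *For every game and GMFE, with probability tending to one, all agents satisfy*
$$\mathcal E_i(\Gamma_N(\boldsymbol\pi))\lesssim1\wedge\big(w_iN^{-\kappa}+w_i^{1+\theta}N^{-\beta\theta}\big).$$
*There is a game, in which only the initial law depends on the label, with a GMFE for which the reverse inequality also holds for all agents.*

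*If $\frac a{1-a}<\beta<1-2a$, then $\max_i\mathcal E_i\to0$ in probability for every game and GMFE. If $\beta<\frac a{1-a}$ or $\beta>1-2a$, this fails in the game above.*

For example, take $a=2/3$ and $\beta=3/4$. A GMFE can then leave every agent exploitable by at least $N^{-2^{-T-1}-o(1)}$. Theorem 1 achieves $N^{-1/8+o(1)}$ for all but $o(N)$ agents at every fixed horizon.

## 5 CONCLUSION

A diverging average degree is enough for approximate Markov-Nash equilibria, and the optimal exponent of the error is $1/2$. Graphon equilibria remain asymptotically valid for every integrable graphon, but on heavy-tailed networks they can fall far short of this exponent. Theorem 1 is an existence result, and its policies depend on the graph. We leave open how to learn them, whether the factor $d^{o(1)}$ is needed, and the best dependence on $p$.

# SUPPLEMENTARY MATERIAL

Section A states six lemmas and derives Theorem 1 from them. Sections B to E prove the lemmas, and Sections F to H prove the remaining results.

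## A OVERVIEW

Let $\mathcal G$ be the finite set of all arrays $g=(g^i_t)$ of the form $g^i_t=\sum_jA_{ij}\delta_{x^j_t}$ with $x\in\mathcal X^{V_N\times\mathcal T}$. Every realization of $\mathbb G$ lies in $\mathcal G$. We work uniformly over this set, so we never have to follow an error through the network.

**Lemma 1.** *Let $Z_i$ be independent standard Gaussians and let $h_i$ be $1$-Lipschitz in the Euclidean norm. Then*
$$\mathbb E\max_{g\in\mathcal G}\sum_iZ_ih_i(g^i)\le CN\sigma.$$
*If $Y_i$ are independent random variables with finitely many values and each $h_i(y,\cdot)$ is $1$-Lipschitz, then*
$$\mathbb E\max_{g\in\mathcal G}\sum_i\big(h_i(Y_i,g^i)-\mathbb Eh_i(Y_i,g^i)\big)\le CN\sigma.$$

In a *mixed profile*, the agents independently draw tables $K_i\sim q_i\in\mathcal P(\mathcal D)$. Markov profiles are a special case. Let $\mathbb E_{i,k}$ denote expectation when $K_i$ is set to $k$, and define
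$$I_i(k,k')=\mathbb E_{i,k}R_i-\mathbb E_{i,k'}V(k,\mathbb G^i),\qquad \Delta_i=\max_{k,k'}|I_i(k,k')|.$$
These quantities are bounded by $2T$ and do not depend on $q_i$. Averaging over $k'\sim q_i$ gives
$$\big|\mathbb E_{i,k}R_i-\mathbb EV(k,\mathbb G^i)\big|\le\Delta_i.\tag{1}$$
Among the agents who randomize, few have a large $\Delta_i$.

**Lemma 2.** *Every mixed profile satisfies $\sum_i\Delta_i\min_kq_i(k)\le CN\sigma$.*

The array of mean field values $(\mathbb EV(k,\mathbb G^i))_{i,k}$ always lies in the compact convex set
$$\mathcal K=\operatorname{conv}\{(V(k,g^i))_{i,k}:g\in\mathcal G\}.$$
On this set, approximate best responses can be chosen continuously and almost deterministically.

**Lemma 3.** *Let $0<\gamma\le1/2$ and $\varepsilon=\sigma/\gamma^2$. There are a continuous map $\phi\colon\mathcal K\to\Pi^N$ and a set $\mathcal N\subseteq\mathcal D^N$ with $\log|\mathcal N|\le C\gamma N$ such that the following holds. For every $v\in\mathcal K$ there are $b\in\mathcal N$ and $M\subseteq V_N$ with $|M|\le C\gamma N$ and*
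$$\phi_i(v)=b_i,\qquad v_i(b_i)\ge\max_kv_i(k)-\varepsilon\qquad(i\notin M).$$

Lemma 2 says nothing about deterministic agents. The next lemma transfers a bound from the members of a set to all agents, simultaneously for many profiles.

**Lemma 4.** *Let $p_0\in(0,1)$ and $\mathcal J=[p_0/3,2p_0/3]$. Let $\Omega$ be a countable set with lengths satisfying $\sum_\omega e^{-\operatorname{len}\omega}\le1$. For $S'\subseteq V_N$, let $\ell_i(\omega,y,S')\in\{0,1\}$ be measurable in $y\in\mathcal J$ and independent of whether $i\in S'$. Suppose that always $\sum_{i\in S'}\ell_i(\omega,y,S')\le m$.*

*Then there is a set $S$ with $|S|\le3p_0N$ such that, for every $\omega$,*
$$\int_{\mathcal J}\mathbb E\sum_{i\in V_N}\ell_i(\omega,y,S_y)\,dy\le5(m+\operatorname{len}\omega+1).$$
*Here $S_y$ keeps each element of $S$ independently with probability $y/p_0$.*

This controls only thinned sets and countably many profiles. The last two lemmas remove both restrictions. Fix $\xi\in(0,1]$. Call a $[0,1]$-valued variable $Z$ with mean $w$ *gentle* if it is constant, or if it takes two values, each with probability at least $16\varrho^\xi$, where
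$$\varrho^2=\frac{\operatorname{Var}Z}{w(1-w)}.$$

**Lemma 5.** *Let $\Phi\colon[0,1]^n\to[-1,1]$ be affine in each coordinate. If $Z$ has independent gentle coordinates and mean $w$, then*
$$\mathbb P\big(|\Phi(Z)|\ge\tfrac12|\Phi(w)|\big)\ge\tfrac12|\Phi(w)|^\xi.$$

**Lemma 6.** *There are $\eta\in(0,1/3)$, a constant $C$, and a countable set $\mathcal Z\subset[0,1]$ with lengths satisfying $\sum_ze^{-\operatorname{len}z}\le1$, all depending only on $\xi$, such that:*

*(a) every $w\in[0,1]$ is the mean of a gentle $\mathcal Z$-valued variable $Z$ with $\mathbb E\operatorname{len}Z\le C$;*

*(b) for $\lambda\in[1/3,2/3]$, the variable that equals $\eta/\lambda$ with probability $\lambda$, and $0$ otherwise, is gentle.*

**Proof of Theorem 1.** It suffices to obtain the exponent $1-4\xi$ for $\xi<1/4$. Constants may now depend on $\xi$. For a small $c_0\le1/2$, fixed at the end, set
$$p_0=p/6,\qquad\gamma=c_0p^2\sigma^{2\xi},\qquad\varepsilon=\sigma/\gamma^2=c_0^{-2}p^{-4}\sigma^{1-4\xi}.$$
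If $\varepsilon>1$, any deterministic profile has errors at most $2T\varepsilon$, and we are done. So assume $\varepsilon\le1$. Then $\sigma\le\varepsilon$ and $1/N\le\sigma\le\gamma\le1/2$. Take $\phi$ and $\mathcal N$ from Lemma 3.

*Step 1: describing policies by coins.* Attach an independent coin to each triple $(t,x,u)$. Let the table entry at $(t,x)$ be the first action whose coin shows heads, or the last action if there is none. Every Markov policy arises from suitable head probabilities.

Define $\eta'$ by $1-(1-\eta')^{T|\mathcal X|}=\eta$. The Markov policy $(1-\eta')\pi+\eta'\,\mathrm{unif}$ draws a table from $\pi$ and then redraws each entry uniformly, independently with probability $\eta'$. Equivalently, it tosses one more coin, the *tremble coin*, with head probability $\eta$. On heads, it redraws a random nonempty set of entries whose law is fixed. Given heads, every table has probability at least $c$.

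*Step 2: choosing the trembling agents.* Let $\Omega$ consist of the triples $\omega=(b,M,z)$, where $b\in\mathcal N$, $M\subseteq V_N$, and $z$ assigns head probabilities in $\mathcal Z$ to the table coins of the agents in $M$. Put
$$\operatorname{len}\omega=\log|\mathcal N|+|M|\log(1/\gamma)+\gamma N+\sum_l\operatorname{len}z_l.$$
Then $\sum_\omega e^{-\operatorname{len}\omega}\le(1+\gamma)^Ne^{-\gamma N}\le1$.

Associate a mixed profile with each $(\omega,y,S')$. Agents outside $M$ start from their table in $b$, and agents in $M$ draw a table using $z$. Each agent in $S'$ then tosses a tremble coin with head probability $\eta p_0/y\in[\eta,3\eta]$.

Let $\ell_i(\omega,y,S')$ indicate that $\Delta_i>\varepsilon/2$ in this profile. It does not depend on whether $i\in S'$. Members of $S'$ have $\min_kq_i(k)\ge c$, so Lemma 2 gives
$$\sum_{i\in S'}\ell_i(\omega,y,S')\le CN\sigma/\varepsilon=C\gamma^2N=:m.$$
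Fix the set $S$ provided by Lemma 4.

*Step 3: a fixed point.* For $v\in\mathcal K$, define a Markov profile by
$$\pi^i(v)=\phi_i(v)\quad(i\notin S),\qquad \pi^i(v)=(1-\eta')\phi_i(v)+\eta'\,\mathrm{unif}\quad(i\in S).$$
The map $v\mapsto(\mathbb E_{\boldsymbol\pi(v)}V(k,\mathbb G^i))_{i,k}$ is continuous from $\mathcal K$ to itself. Let $v$ be a Brouwer fixed point and let $\boldsymbol\pi=\boldsymbol\pi(v)$. Take the corresponding $b,M$ from Lemma 3. Let $B$ be the set of agents with $\Delta_i>\varepsilon$ under $\boldsymbol\pi$.

*Step 4: the set $B$ is small.* Replace the head probabilities of the table coins of $M$ by independent variables from Lemma 6(a). This produces a random $\omega\in\Omega$ with
$$\mathbb E\operatorname{len}\omega\le C\gamma N\log(e/\gamma).$$
Fix $y\in\mathcal J$ and independently thin $S$ to $S_y$. By Lemma 6, the head probabilities of the profile $(\omega,y,S_y)$ are independent gentle variables. Their means are the head probabilities of $\boldsymbol\pi$.

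For $i\in B$, choose $k,k'$ with $|I_i(k,k')|>\varepsilon$ under $\boldsymbol\pi$. The function $I_i(k,k')/(2T)$ is affine in each head probability and bounded by one. Lemma 5 therefore gives
$$\mathbb E\,\ell_i(\omega,y,S_y)\ge\tfrac12\big(\varepsilon/(2T)\big)^\xi\ge c\sigma^\xi.$$
Sum over $i\in B$, integrate over $\mathcal J$, and average the conclusion of Lemma 4 over $\omega$. This yields
$$c\,p\,\sigma^\xi|B|\le C\gamma N\log(e/\gamma)\le C\gamma N\sigma^{-\xi}.$$
Hence $|B|\le Cc_0pN$, where $C$ does not depend on $c_0$. Also $|M|\le Cc_0pN$ and $|S|\le pN/2$. For small $c_0$, we conclude that $|B\cup M\cup S|\le pN$.

*Step 5: optimality.* An agent $i\notin B\cup M\cup S$ plays $b_i$. By (1) and the fixed point property, $|J_i(k,\boldsymbol\pi^{-i})-v_i(k)|\le\varepsilon$ for all $k\in\mathcal D$. Consequently,
$$J_i(k,\boldsymbol\pi^{-i})\le v_i(k)+\varepsilon\le v_i(b_i)+2\varepsilon\le J_i(\boldsymbol\pi)+3\varepsilon.\qquad\square$$

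## B PROOFS OF LEMMAS 1 AND 2

The Sudakov–Fernique inequality states that if one centered Gaussian process has smaller $L^2$ increments than another, then it has a smaller expected supremum (Vershynin, 2018, Chapter 7).

**Proof of Lemma 1.** We have $\sum_i(h_i(g^i)-h_i(\tilde g^i))^2\le\|g-\tilde g\|_2^2$. With independent standard Gaussians $Z_{itx}$, it follows that
$$\mathbb E\max_g\sum_iZ_ih_i(g^i)\le\mathbb E\max_g\sum_{i,t,x}Z_{itx}g^i_t(x)\le\sum_{j,t,x}\mathbb E\Big|\sum_iA_{ij}Z_{itx}\Big|\le T|\mathcal X|\sum_j\sigma_j.$$
By symmetrization, the second expectation in the lemma is at most $\sqrt{2\pi}\,\mathbb E\max_g\sum_iZ_ih_i(Y_i,g^i)$. Apply the first bound conditionally on $Y$. $\square$

**Proof of Lemma 2.** Let $V_t(k,x,g)$ be the expected reward from time $t$ on, starting in $x$ and using $k$ against the path $g$. By backward induction, $V_t$ and $V$ are $C$-Lipschitz in $g$. Fix $k,k'\in\mathcal D$.

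For suitable deterministic signs $s_i$, Lemma 1 with $Y_i=K_i$ gives
$$\sum_iq_i(k')\big|\mathbb E_{i,k'}V(k,\mathbb G^i)-\mathbb EV(k,\mathbb G^i)\big|
=\mathbb E\sum_is_i\big(\mathbf 1_{\{K_i=k'\}}-q_i(k')\big)V(k,\mathbb G^i)\le CN\sigma.\tag{2}$$

Next, condition on all tables and on all states before time $t$. The states $X^i_t$ are then independent; denote their laws by $p^i_t$. On $\{K_i=k\}$, the backward recursion for $V_t$ gives the pathwise identity
$$R_i-V(k,\mathbb G^i)=\sum_{t\in\mathcal T}\Big(V_t(k,X^i_t,\mathbb G^i)-\sum_xp^i_t(x)V_t(k,x,\mathbb G^i)\Big).$$
Multiply by $s_i\mathbf 1_{\{K_i=k\}}$, with arbitrary deterministic signs, and sum over $i$. Bound the $t$-th term by maximizing over $\mathcal G$ in the last argument of $V_t$, keeping the laws $p^i_t$ fixed. Lemma 1, applied conditionally with $Y_i=X^i_t$, bounds its expectation by $CN\sigma$. For suitable signs, we obtain
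$$\sum_iq_i(k)\big|\mathbb E_{i,k}R_i-\mathbb E_{i,k}V(k,\mathbb G^i)\big|\le CN\sigma.\tag{3}$$
Combine (3) with (2) for the pairs $(k,k)$ and $(k,k')$, and sum over $k,k'$. $\square$

## C PROOF OF LEMMA 3

The Gaussian width $\mathbb E\max_{v\in\mathcal K}\langle Z,v\rangle$ is unchanged by taking convex hulls. Applying Lemma 1 for each $k$ shows that it is at most $CN\sigma$.

Sudakov's minoration states that a set of Gaussian width $\mathsf w$ has a Euclidean $\mathsf r$-net with at most $\exp(C\mathsf w^2/\mathsf r^2)$ points (Vershynin, 2018, Chapter 7). Put $\tau=\gamma\varepsilon=\sigma/\gamma$ and $\mathsf r=\tau\sqrt{\gamma N}$. Then $\mathcal K$ has an $\mathsf r$-net with at most $e^{C\gamma N}$ points.

We may assume $|\mathcal D|\ge2$. The *gap* of a vector is its largest entry minus its second largest. Draw independent $\zeta_i(k)$ uniformly from $[0,\varepsilon]$. For a net point $v'$, let $n(v')$ count the agents for which $v'_i+\zeta_i$ has gap at most $3\tau$. These events are independent, and each has probability at most $3|\mathcal D|^2\gamma$. Thus $\mathbb E\sum_{v'}e^{n(v')}\le e^{C\gamma N}$. Fix $\zeta$ such that $n(v')\le C\gamma N$ for all net points.

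Let $\mathcal N$ consist of the profiles $b(v')=(\arg\max(v'_i+\zeta_i))_i$, with ties broken arbitrarily. Let $\phi_i(v)$ be the convex combination, taken in $\Pi$, of the policies $k\in\mathcal D$ with weights proportional to
$$\big(v_i(k)+\zeta_i(k)-\max(v_i+\zeta_i)+\tau\big)_+.$$
This is continuous in $v$. It equals the maximizer of $v_i+\zeta_i$ whenever the gap is at least $\tau$.

Given $v$, choose a net point $v'$ within distance $\mathsf r$. Let $M$ consist of the agents counted by $n(v')$ and the at most $\gamma N$ agents with $\|v_i-v'_i\|_\infty>\tau$. For $i\notin M$, the vector $v_i+\zeta_i$ has gap larger than $\tau$ and maximizer $b_i(v')$. Since $0\le\zeta_i\le\varepsilon$, this policy is $\varepsilon$-optimal for $v_i$. $\square$

## D PROOF OF LEMMA 4

Give the agents independent uniform marks $Y_i\in[0,1]$ and let $S_y=\{i:Y_i\le y\}$. Conditionally on $S=S_{p_0}$, the set $S_y$ has the law stated in the lemma. Fix $\omega$ and put
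$$Q=\sum_{i:\,Y_i\in\mathcal J}\ell_i(\omega,Y_i,S_{Y_i}).$$
The marks are almost surely distinct, and $\ell_i$ ignores the membership of $i$. So the weight of each jump is predictable both for increasing and for decreasing $y$. Thus $Q$ is the terminal value of two counting processes, whose compensators end at
$$\Lambda^+=\int_{\mathcal J}\sum_{i\notin S_y}\ell_i(\omega,y,S_y)\frac{dy}{1-y},\qquad
\Lambda^-=\int_{\mathcal J}\sum_{i\in S_y}\ell_i(\omega,y,S_y)\frac{dy}y\le m\log2.$$
Their exponential martingales give
$$\mathbb Ee^{-Q+(1-1/e)\Lambda^+}\le1,\qquad\mathbb Ee^{Q-(e-1)\Lambda^-}\le1.$$
By Cauchy–Schwarz, $\mathbb Ee^{\Lambda^+/4}\le e^m$. Therefore
$$\Xi(S)=\sum_\omega e^{-\operatorname{len}\omega-m}\,\mathbb E\big[e^{\Lambda^+(\omega)/4}\mid S\big]$$
has mean at most one.

By Markov's inequality, some $S$ satisfies both $\Xi(S)\le2$ and $|S|\le3p_0N$. For this $S$ and every $\omega$, Jensen's inequality gives $\mathbb E[\Lambda^+(\omega)\mid S]\le4(m+\operatorname{len}\omega+\log2)$. Finally, $\int_{\mathcal J}\sum_i\ell_i\,dy\le\Lambda^++m$. $\square$

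## E PROOFS OF LEMMAS 5 AND 6

**Proof of Lemma 5.** Discard the constant coordinates and expand
$$\Phi(z)=\sum_Fa_F\prod_{j\in F}\frac{z_j-w_j}{\sqrt{w_j(1-w_j)}}.$$
Evaluating at independent Bernoulli$(w_j)$ variables shows that $\sum_Fa_F^2\le1$. Let $Y_j$ be the standardization of $Z_j$, and put $\varrho_F=\prod_{j\in F}\varrho_j$. Then
$$\Phi(Z)=\sum_Fa_F\varrho_F\prod_{j\in F}Y_j,\qquad\|\Phi(Z)\|_2^2=\sum_Fa_F^2\varrho_F^2\ge\Phi(w)^2.$$

We follow the usual proof of Bonami's lemma (O'Donnell, 2014, Chapter 9). Let $\nu_j=\|Y_j\|_4\ge1$. Gentleness gives $\nu_j^4\le\|Y_j\|_\infty^2\le(16\varrho_j^\xi)^{-1}$. Since $|\mathbb EY_j^3|\le\nu_j^2$, all real $x,y$ satisfy
$$\mathbb E(x+yY_j)^4\le x^4+8x^2y^2+3\nu_j^4y^4\le(x^2+4\nu_j^2y^2)^2\le(x^2+\varrho_j^{-\xi/2}y^2)^2.$$
By Minkowski's inequality, $\|H+H'Y_j\|_4^2\le\|H\|_4^2+\varrho_j^{-\xi/2}\|H'\|_4^2$ whenever $(H,H')$ is independent of $Y_j$. Induction over the coordinates and Hölder's inequality give
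$$\|\Phi(Z)\|_4^2\le\sum_Fa_F^2\varrho_F^{2-\xi/2}\le\|\Phi(Z)\|_2^{2-\xi/2}.$$
The Paley–Zygmund inequality for $\Phi(Z)^2$ now yields
$$\mathbb P\big(|\Phi(Z)|\ge\tfrac12\|\Phi(Z)\|_2\big)\ge\tfrac9{16}\|\Phi(Z)\|_2^\xi,$$
which implies the claim. $\square$

**Proof of Lemma 6.** Let $\eta$ be a small negative power of two. Let $\mathcal Z$ consist of the grid $[0,1]\cap\frac\eta2\mathbb Z$, with length $C_0$, and the remaining points $2^{-j}$ and $1-2^{-j}$, with length $C_0+j$. For large $C_0$, the lengths satisfy the required inequality.

(a) For $w\in\{0,1\}$, take $Z=w$.

For $w\in[\eta,1-\eta]$, use one grid point on each side of $w$, at a distance in $[\eta/2,\eta]$. Both probabilities are at least $1/3$, and $\varrho^2\le2\eta$. So $Z$ is gentle for small $\eta$.

For $0<w<\eta$, choose $j$ with $\lambda:=2^jw\in(\frac12w^{\xi/4},w^{\xi/4}]$. Let $Z=2^{-j}$ with probability $\lambda$, and $Z=0$ otherwise. Then $\varrho^2\le2^{1-j}\le4w^{3/4}$. For small $\eta$,
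$$16\varrho^\xi\le32w^{3\xi/8}\le\lambda\le\tfrac12,\qquad\mathbb E\operatorname{len}Z\le C_0+w^{\xi/4}\log_2(1/w)\le C.$$
The case $w>1-\eta$ is symmetric.

(b) Both probabilities are at least $1/3$, and $\varrho^2\le4\eta$. $\square$

## F PROOF OF THEOREM 2

A few hubs create a common signal that makes randomization costly. A zero-sum interaction then makes every nearly deterministic profile exploitable.

**The graph.** Let $n=d^2$. Join $n$ *ordinary* agents independently with probability $1/d$, and let $A^\circ$ be their adjacency matrix divided by $d$. With probability tending to one, all degrees are at most $2d$ and
$$A^\circ=\tfrac1n\mathbf 1\mathbf 1^\top+E,\qquad\|E\|_{\rm op}\le C_1/\sqrt d,\tag{4}$$
$$\|A^\circ z-t\mathbf 1\|_1\ge c_1n/\sqrt d\qquad\text{for all }z\in\{\pm1\}^n,\ t\in\mathbb R.\tag{5}$$
The degree bound is Chernoff's inequality. For (4), the adjacency matrix of $G(n,d/n)$ with $d\ge\log n$ is, with high probability, within $C\sqrt d$ of its mean in operator norm (Lei and Rinaldo, 2015, Theorem 5.2).

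For (5), fix $z$ and split the vertices into two halves. Condition on the edges inside the first half, and group that half into $n/4$ pairs $(i,i')$. The differences $d\big((A^\circ z)_i-(A^\circ z)_{i'}\big)$ are independent. Up to sign, each contains an independent $\mathrm{Bin}(n/4,1/d)$ summand, whose atoms are at most $C/\sqrt d$.

So, for fixed $s>0$ and large $d$, a pair satisfies $|(A^\circ z)_i-(A^\circ z)_{i'}|\le s/\sqrt d$ with probability at most $Cs$. The probability that $n/8$ pairs do so is at most $2^{n/4}(Cs)^{n/8}\le4^{-n}$ for small $s$. A union bound over $z$ gives (5) with $c_1=s/8$.

Fix such a graph and add $h=\lceil d^{7/8}\rceil$ hubs, each joined to all ordinary agents. This adds $o(nd)$ edges. By (4), the average degree is $(1+o(1))d$ and Assumption 1 holds with $W\equiv1$.

**The game.** Let $\mathcal U=\{\pm1\}^2$. The states are $(\mathsf s,x),(\mathsf h,x),(\mathsf b_1,x),(\mathsf b_2,x)$ with $x=\pm1$, and $(\mathsf a,z)$ with $z\in\mathcal U$. For a type $\mathsf c$, let $m_{\mathsf c}(G)=\sum_xx\,G(\mathsf c,x)$. Brackets $[\cdot]$ denote coordinatewise clipping to $[-1,1]$, and $O$ is the rotation of $\mathbb R^2$ by a right angle.

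- Agents start in $(\mathsf s,\pm1)$ with a uniform sign.
- From type $\mathsf s$, with probability $1\wedge(\|G\|-3)_+$, an agent moves to $(\mathsf h,x)$, where $x$ has mean $[m_{\mathsf s}(G)]$. Otherwise she moves to $(\mathsf a,u)$, where $u$ is her action.
- In $(\mathsf a,z)$, she earns $\frac12\langle z,O[m_{\mathsf a}(G)/2]\rangle$. She then moves to $(\mathsf b_l,x)$, where $l$ is uniform and $x$ has mean $z_l[m_{\mathsf h}(G)]$.
- In $(\mathsf b_l,x)$, she earns $\frac12u_1x[m_{\mathsf h}(G)]$.

The states of types $\mathsf h,\mathsf b_1,\mathsf b_2$ are absorbing, and all other rewards are zero. Assumption 2 holds.

**Payoffs.** At time 1, the hubs have type $\mathsf h$ and the ordinary agents have type $\mathsf a$. At times 1 and 2, all ordinary agents see the same signal $\omega=m_{\mathsf h}(\mathbb G^i_t)\in[-1,1]$. Its law is symmetric and does not depend on the policies. The hubs see a sum of $d^2$ uniform signs divided by $d$, so
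$$\nu:=\mathbb E\omega^2\ge c_2(h/d)^2\ge c_2d^{-1/4}.$$

Given an ordinary agent's initial sign, $\omega$ is independent of her first action. Changing that sign changes the mean of each hub's sign by at most $2/d$. Hence the first two conditional moments of $\omega$ are $O(1/d)$ and $\nu+O(1/d)$.

Let $z_i\in[-1,1]^2$ be her mean first action, and put $y_i=\sum_jA^\circ_{ij}z_j$. Write the mean of $u_1$ in state $(\mathsf b_l,x)$ at time 2 as $b_{il}+b'_{il}x$, so that $|b_{il}|\le1$. Uniformly over all policies,
$$4J_i=\langle z_i,Oy_i\rangle+\nu\langle b_i,z_i\rangle+O(1/d).$$
Deviating to $z_i=b_i=\operatorname{sign}(Oy_i)$ shows that
$$4\mathcal E_i\ge\big(\|y_i\|_1-\langle z_i,Oy_i\rangle\big)+\nu\big(2-\|z_i\|_1\big)-O(1/d).\tag{6}$$
Both expressions in parentheses are nonnegative.

**The contradiction.** Fix a small $c>0$ and let $d$ be large. Suppose that the set $B$ of ordinary agents with $\mathcal E_i\ge c/\sqrt d$ has at most $cN\le2cn$ elements.

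By (6), $2-\|z_i\|_1=o(1)$ uniformly outside $B$. The vector $(z_{i1})_i$ is therefore within Euclidean distance $\sqrt{3cn}$ of a sign vector. By (4) and (5),
$$Y:=\sum_i\|y_i\|_1\ge(c_1-C_1\sqrt{3c})\frac n{\sqrt d}\ge\frac{c_1n}{2\sqrt d}.$$

Write $y_i=\bar z+(Ez)_i$, where $\bar z$ is the average of the $z_i$. Every set $B'$ satisfies $\sum_{i\in B'}\|(Ez)_i\|_1\le2C_1\sqrt{|B'|n/d}$. Taking all ordinary agents gives $n\|\bar z\|_1\le CY$. Taking $B'=B$ then gives $\sum_{i\in B}\|y_i\|_1\le C\sqrt c\,Y\le Y/4$.

Since $A^\circ$ is symmetric and $O$ is antisymmetric, $\sum_i\langle z_i,Oy_i\rangle=0$. Summing (6) outside $B$, we obtain
$$\frac{5cn}{\sqrt d}\ge Y-2\sum_{i\in B}\|y_i\|_1\ge\frac{c_1n}{4\sqrt d}.$$
This is false for small $c$. $\square$

## G PROOFS OF THEOREM 3 AND COROLLARY 1

By induction, $e_t[s]$ is nondecreasing in $t$ and $s$, and subadditive in $s$.

**Upper bound.** Let agent $i$ use any $\hat\pi\in\Pi$, while the others follow $\Gamma_N(\boldsymbol\pi)$. Let $Y^j$ be the chain that uses agent $j$'s policy against the path $\mathbb G^{\alpha_j}$. Generate $X^j$ and $Y^j$ from the same uniform variables by inverse distribution functions, independently over $j$. The chains $Y^j$ are independent, and $Y^j_t\sim\mu^{\alpha_j}_t$ for $j\ne i$.

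Let $q_t(j)$ be the probability that the two chains of agent $j$ differ by time $t$. Put
$$\epsilon_t(j)=\mathbb E\big[1\wedge\|\mathbb G^j_t-\mathbb G^{\alpha_j}_t\|\big],\qquad s=\sum_{t,x}s^{\mu_t(x)}.$$
Assumption 2 gives $q_t\le C\sum_{t'<t}\epsilon_{t'}$.

In $\mathbb G^j_t$, replace $X$ by $Y$ and then replace the sum by its mean. Each coordinate has variance at most $\sigma_j^2$, and the deviating agent contributes at most $2A_{ji}\le2\sigma_j$. Hence
$$\epsilon_t\le1\wedge(3s+2Aq_t).$$
Induction yields $\epsilon_t\le Ce_t[s]$. So agent $i$'s payoff differs from $V(\hat\pi,\mathbb G^{\alpha_i})$ by at most $Ce_{T-1}[s](i)$. Optimality of $\pi^{\alpha_i}$ and subadditivity prove (a).

**Lower bound.** The states are $(z,y)\in\{\pm1\}\times\{0,1\}$ and the actions are $u\in\{0,1\}$. Initially $y=0$ and $z$ has mean $f(\alpha)/2$. The sign $z$ never changes. Define
$$h^\alpha(G)=1\wedge\Big(\Big|\sum_{z,y}zG(z,y)-\tfrac12Wf(\alpha)\Big|+\sum_zG(z,1)\Big).$$
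The next value of $y$ is Bernoulli with mean $h^\alpha(G)$, and the reward is $u\,h^\alpha(G)$. In the mean field model $h^\alpha$ stays zero, so $u\equiv0$ is a GMFE.

In the finite game, write
$$h^i_t=h^{\alpha_i}(\mathbb G^i_t)=1\wedge(|S_i|+H^i_t),\quad S_i=\sum_jA_{ij}z^j-\tfrac12Wf(\alpha_i),\quad H^i_t=\sum_jA_{ij}y^j_t.$$
Actions do not affect states, so $\mathcal E_i\ge\mathbb Eh^i_{T-1}$. With $s=s^f$ and $e_t=e_t[s]$, it suffices to prove
$$\mathbb E[h^i_t\wedge e_t(i)]\ge c_te_t(i)\tag{7}$$
for constants $c_t>0$.

We have $\mathbb ES_i^2\ge s_i^2/8$ and $\mathbb ES_i^4\le Cs_i^4$. By Paley–Zygmund, $\mathbb E[|S_i|\wedge x]\ge c_0(s_i\wedge x)$ for all $x\ge0$. This proves (7) for $t=0$, and for isolated agents at all times.

Assume (7) at time $t$, and let $i$ have a neighbor. Put $x=e_{t+1}(i)\ge1/d$ and $m=(Ae_t)_i>0$. Given the past, $H^i_{t+1}$ is a sum of independent terms in $[0,x]$, with mean $\bar H=\sum_jA_{ij}h^j_t$. Using $1\wedge\sum_jx_j\ge1-\prod_j(1-x_j)$ for $x_j\in[0,1]$, we get
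$$\mathbb E[H^i_{t+1}\wedge x]\ge\mathbb E\big[x(1-\exp(-\bar H/x))\big]\ge\tfrac12\mathbb E[\bar H\wedge x].$$
The variable $H'=\sum_jA_{ij}(h^j_t\wedge e_t(j))$ is at most $\bar H\wedge m$ and has mean at least $c_tm$. By concavity,
$$\mathbb E[\bar H\wedge x]\ge\frac{m\wedge x}{m}\,\mathbb EH'\ge c_t(m\wedge x).$$
Finally, $h^i_{t+1}\wedge x\ge\frac12(|S_i|\wedge x+H^i_{t+1}\wedge x)$ and $s_i\wedge x+m\wedge x\ge x$. So (7) holds at time $t+1$ with $c_{t+1}=c_t/4$. $\square$

**Proof of Corollary 1.** Identify vectors with step functions on $\mathcal I$, and let $\delta_N$ be the norm in Assumption 1. For $F\in L^1$, let $F^N$ be the step function with values $F(\alpha_i)$. Then $\mathbb E\|F^N-F\|_1\to0$. This is clear for continuous $F$, and extends by density because $\mathbb E\|F^N\|_1=\|F\|_1$.

For $f=\mu_t(x)$,
$$\|s^f\|_1\le\sqrt{\frac{\|W\|_1+\delta_N}{d}}+\delta_N+\int(W1)|f^N-f|+\|Wf-(Wf)^N\|_1,$$
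which tends to zero in probability. Moreover, $\|Ae\|_1\le\delta_N+\int(W1)e$ for $0\le e\le1$. Since $W1$ is integrable, induction gives $\|e_t[s^f]\|_1\to0$ in probability. Theorem 3(a) and Markov's inequality complete the proof.

In the Lipschitz case, $f$ and $Wf$ are bounded and piecewise continuous, so the same argument applies with $\alpha_i=i/N$. $\square$

## H PROOF OF THEOREM 4

Write $\rho=\rho_N$. We have $\int w=1$, $w\ge1-a$, and $|\{w\ge u\}|=((1-a)/u)^{1+\theta}$ for $u\ge1-a$. For a weight $v$, define $W_\rho g(v)=\int(vw\wedge\rho^{-1})g$. Functions of the weight are also regarded as functions of the label.

**Concentration.** Fix $g\colon\mathcal I\to[-1,1]$, possibly depending on $N$, and write $(Ag)_i=\sum_jA_{ij}g(\alpha_j)$. Given $\alpha_i$, the summands are independent and bounded by $1/d$. By Bernstein's inequality, with probability tending to one, all $i$ satisfy
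$$|(Ag)_i-W_\rho g(w_i)|\le C\Big(\sqrt{W_\rho|g|(w_i)\tfrac{\log N}d}+\tfrac{\log N}d\Big).\tag{8}$$
We use (8) for a bounded number of functions. If $g\ge cd^{-1/2}$, it gives $(Ag)_i\asymp W_\rho g(w_i)$. In particular, $D_i\asymp w_i\wedge\rho^{-1}$.

**The one-step error.** Let $v_*=\rho^{-\theta/(1+\theta)}$ and
$$s(v)=(v/d)^{1/2}+(v/v_*)^{1+\theta}.$$
Since $\int(vw-\rho^{-1})_+\le C\rho^\theta v^{1+\theta}$, inequality (8) gives $s^f_i\lesssim s(w_i)$ for each fixed $f$.

For the lower bound, choose $y_0$ with $\int_0^{y_0}w=1/2$. Let $f=1$ on $[0,y_0]$ and $f=-1$ elsewhere. Then $Wf=0$ and
$$W_\rho f(v)=-\rho^{-1}\Psi(\rho v),\qquad\Psi(x)=\int(xw-1)_+f.$$
The function $\psi=(x-1/w)_+$ is nonincreasing in the label and exceeds $\psi(y_0)$ near zero. Hence $\Psi(x)=\int wf\,(\psi-\psi(y_0))>0$ for $x>0$. Also, $\Psi$ is continuous, a multiple of $x^{1+\theta}$ for small $x$, and constant for large $x$. Thus $\Psi(x)\ge c(1\wedge x^{1+\theta})$.

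By (8), $|W_\rho f(w_i)|\le|(Af)_i|+C\sqrt{\log N}\,\sigma_i$. Therefore
$$s^f_i\gtrsim\sqrt{(w_i\wedge\rho^{-1})/d}+\big(\rho^{-1}\wedge\rho^\theta w_i^{1+\theta}\big)\ge1\wedge s(w_i).\tag{9}$$

**Propagation.** Put $m_1=\max\{d^{-1/2},d^{-\theta},v_*^{-\theta}\}$ and $m_{t+1}=m_t^{1\wedge\theta}$, so that $m_{T-1}=N^{-\kappa}$. Let $g_0=1\wedge s$, and let $g_t(v)=1\wedge(s(v)+vm_t)$ for $t\ge1$. We claim that
$$g_{t+1}\lesssim1\wedge(s+W_\rho g_t)\lesssim g_{t+1}.\tag{10}$$

For fixed $q>0$ and $1\le u\le N$, integration gives $\int w\,(1\wedge(w/u)^q)\lesssim u^{-(q\wedge\theta)}$. Apply this with $(u,q)=(d,\frac12)$, with $(v_*,1+\theta)$ and, if $t\ge1$, with $(1/m_t,1)$. We obtain $W_\rho g_t(v)\lesssim vm_{t+1}$, which is the upper bound in (10).

For the lower bound, suppose that $g\ge0$ equals one on all weights at least $u\ge1$. If $vu\le\rho^{-1}$, then $W_\rho g(v)\ge cvu^{-\theta}$. Otherwise $s(v)\ge vu^{-\theta}$. In both cases,
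$$s(v)+W_\rho g(v)\ge cvu^{-\theta}.\tag{11}$$
For $t=0$, use (11) with $u=d\wedge v_*$. In addition, $W_\rho g_0(v)\ge cvd^{-1/2}$ for $v\le\rho^{-1}$, while $s(v)\ge1$ for larger $v$. This settles $t=0$. For $t\ge1$ and $\theta\ge1$, use $g_t\ge g_0$ and $g_{t+1}=g_1$. For $t\ge1$ and $\theta<1$, use (11) with $u=1/m_t$. This proves (10).

By (8), (10) and induction, $e_{T-1}[s^f](i)\lesssim g_{T-1}(w_i)$ for each fixed $f$. The reverse inequality holds for the function in (9). Since $\sqrt{v/d}\le Cvm_1$, Theorem 3 gives both bounds of Theorem 4.

**All agents.** The largest weight is $N^{a+o(1)}$ in probability, and $a(1+\theta)=1$.

If $1/\theta<\beta<1-2a$, then $\theta>1$ and $\kappa=(1-\beta)/2>a$. Both terms of the upper bound then vanish polynomially, uniformly over the agents.

For the converse, let $i$ be the agent of largest weight and take $f$ as in (9). If $\beta<1/\theta$, the first inequality in (9) gives $s^f_i\ge1$. If $\beta\ge1/\theta$ and $\beta>1-2a$, then $\beta>a$, so $D_i=N^{a+o(1)}$ and
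$$(Ae_0[s^f])_i\ge cD_id^{-1/2}\ge1.$$
In both cases, $e_{T-1}[s^f](i)=1$ with probability tending to one, and Theorem 3(b) gives $\mathcal E_i\ge c$. $\square$
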